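# Routing Chain-structured Jobs to the Fastest Free Chain: Small Jitter Can Turn the Best Cache Allocation into the Worst

Claude

*Autonomous unpublished manuscript*

## Abstract

In pipeline-parallel model serving, a job holds cache memory on a whole chain of servers until it finishes. Sun, He and Hou showed that sending each job to the fastest free chain can be implemented by a static greedy cache allocation, and is then stable up to that allocation's total service rate. We determine how far this guarantee extends when server times are re-estimated at every dispatch, with independent errors of at most a factor $1+\varepsilon$. We assume Poisson arrivals and exponential service times.

For *aligned* placements, which split the model into stages of equal concurrency, the greedy allocation is the best possible. Yet once the server times in each stage are closely spaced relative to $\varepsilon$, the stability threshold falls to the rate of the *worst* full allocation. This holds exactly for two stages, and up to an additive term for more. For a greedy aligned placement of $J$ equal-memory servers with independent log-uniform times in $[1,\kappa]$, the fall occurs sharply at $\varepsilon\sim\ln\kappa\cdot\ln J/J$. For every $\varepsilon>0$, the worst-case loss over aligned placements whose chain times differ by at most a factor $\kappa$ is exactly $(1+\kappa)^2/(4\kappa)$.

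For general placements, random tie-breaking alone has a worst-case loss equal to the number of jobs the greedy allocation can run at once. Finally, we construct placements that form an M/M/1 queue of any prescribed load under exact times, but are unstable under jitter. With log-uniform errors, they collapse in polynomial time with high probability.

## 1 Introduction

A large foundation model is often served by splitting its layers across several GPU servers. Each inference request runs on a chain of servers and occupies cache memory at all of them simultaneously. The operator can compose these chains in advance, or choose a chain afresh for every request.

Sun, He and Hou [1] connected the two approaches. Their Greedy Cache Allocation (GCA) produces a short list of chains with fixed capacities. Under any block placement, this list suffices to implement Join-the-Fastest-Free-Server (JFFS) over all chains [1, Theorem 3.5]. The resulting system is stable whenever the arrival rate is below the total service rate of the list [1, Lemma 3.6].

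This equivalence uses one fixed ranking of the chains. A router that works from measured latencies will rank nearly equal chains differently from one request to the next. One might expect the guarantee to extend with a small loss, since every job still receives a chain within a factor $1+\varepsilon$ of the fastest available.

We show that such an extension is possible only in a narrow range, and we find the loss outside it. Each small error changes which servers are grouped together, and these changes can accumulate. When a backlog forms, every finishing job passes its resources straight to a waiting job, so the current grouping freezes. If that grouping is slower than the arrivals, the backlog may never clear.

### 1.1 Related Work

**Routing in distributed model serving:** The closest work is [1], whose model we adopt. Its experiments show that a *static* composition tolerates network jitter, which agrees with our results. PETALS [2] computes shortest paths using latencies obtained by pinging servers, and BPRR [3] uses link costs that also include waiting times. These systems motivate our question, although neither is exactly the policy we analyze. For separate servers with a central queue, where JFFS was studied in [4], the choice among free servers has no effect on stability.

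**Instability of non-preemptive packing:** Greedy packing of several job types is known to lose throughput [5]. Psychas and Ghaderi [6] stall servers so that poor configurations can be replaced. Studying stability through a permanently backlogged system goes back to the saturation rule [7], and our Lemma 3.1 is an elementary use of that idea. In LLM serving, Ao et al. [8] show that cache growth and eviction can drive a system from its best operating point to its worst cycle. Our setting has one job type, fixed cache sizes and no eviction. The loss comes entirely from inconsistent choices among almost equally fast chains.

**Proof techniques:** Lemma 3.2 is a standard rearrangement argument [9]. The proof of Theorem 3.4 treats one job as the blank in a sliding puzzle, an idea taken from graph puzzles [10]. The scale $\ln J/J$ in Theorem 3.5 is that of the largest uniform spacing [11]. The upper bound in Theorem 3.6 uses the Kantorovich inequality.

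### 1.2 Summary of Contributions

Under Poisson arrivals and exponential service times, we obtain the following results.

1. For aligned placements, we give a condition under which the guarantee of [1] survives jitter, and a condition under which JFFS becomes essentially the worst work-conserving policy. For greedily placed equal-memory servers with log-uniform times, the two conditions meet at a sharp critical jitter (Theorems 3.3–3.5).

2. We find the exact worst-case loss over aligned placements with a given spread of chain times. It does not shrink as $\varepsilon\downarrow0$ (Theorem 3.6).

3. For general placements, we find the exact worst-case loss from random tie-breaking. We also construct systems in which jitter causes permanent overload at any prescribed load, with an explicit bound on the time this takes (Theorems 3.7 and 3.8).

**Roadmap.** The model is defined in Section 2, the results are stated in Section 3, and Section 4 discusses what remains open. **Proofs are deferred to Appendix A.**

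## 2 Problem Formulation

### 2.1 System Model

A service consists of $L$ blocks. Server $j$ hosts blocks $a_j,\dots,a_j+m_j-1$ and has $\widetilde M_j$ cache slots. It has communication time $\tau_j^c\ge0$ and per-block computation time $\tau_j^p\ge 0$.

A *chain* starts at a server hosting block $1$ and ends at a server hosting block $L$. Each server after the first hosts the block following its predecessor's last block. If $j$ follows $i$, then $j$ processes $m_{ij}=a_j+m_j-a_i-m_i$ blocks, and the job holds $m_{ij}$ slots at $j$ throughout its service. For the first server, $a_i+m_i$ is read as $1$. Chain $k$ has mean service time

$$T_k=\sum_{(i,j)\in k}\left(\tau_j^c+\tau_j^p m_{ij}\right)>0 .$$

Jobs arrive as a Poisson process of rate $\lambda$ and wait in a central first-come-first-served queue. Service times are independent and exponential. There is no preemption or migration.

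An *allocation* $z=(z_k)$ lists the number of jobs on each chain, subject to the cache limits. Its total service rate is

$$\nu(z)=\sum_k z_k/T_k .$$

A chain is *free* if one more job fits on it. We assume that some chain is free in the empty system.

We use two algorithms from [1].

- **GCA** starts from the empty allocation and repeatedly fills a fastest free chain until no chain is free. We write $\nu_{\rm GCA}$ for the rate of its output and $C$ for the number of jobs in it. These $C$ positions are the *job servers* of [1].
- **GBP-CR** is the greedy block placement algorithm. When all servers have equal memory, it gives each the same number $m$ of blocks. It sorts the servers by $\tau_j^c+\tau_j^p m$ and forms successive chains in that order.

### 2.2 Routing with Jitter

The policy **JFFS($\varepsilon$)** acts whenever a job is waiting and some chain is free. It draws a fresh independent factor $\xi_j$ for each server, and starts the job on the free chain minimizing

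$$\sum_{(i,j)\in k}\xi_j\left(\tau_j^c+\tau_j^p m_{ij}\right).$$

For $\varepsilon>0$, the factors have a common atomless law whose support lies in $[1,1+\varepsilon]$ and contains both endpoints. For $\varepsilon=0$, all factors equal $1$. Ties are broken uniformly at random. Jitter affects only the decision, and the true service times do not change.

The system starts empty. The pair $(z,Q)$, where $Q$ is the queue length, is a continuous-time Markov chain. Its set of reachable states does not depend on $\lambda>0$. It is irreducible on this set, because a run of completions can always empty the system.

Let $N(t)$ be the number of jobs present. We call the system *stable* if it is positive recurrent, and *unstable* if $N(t)\to\infty$ almost surely.

*Objective:* We compare $\nu_{\rm GCA}$ with the *stability threshold* $\lambda^*(\varepsilon)$, the supremum of the stable arrival rates. Whenever we prove $\lambda^*(\varepsilon)\ge x$, we prove stability for all $\lambda<x$. Whenever we prove $\lambda^*(\varepsilon)\le x$, we prove instability for all $\lambda>x$.

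## 3 Limits of Fastest-Chain Routing

### 3.1 Full and Locked Allocations

An allocation is *full* if no chain is free. A full allocation is *locked* if, after any one job is removed, the policy almost surely puts the next job on the chain just vacated.

**Lemma 3.1.**

(a) If $\lambda<\nu(z)$ for every reachable full allocation $z$, the system is stable.

(b) If $\lambda>\nu(z)$ for some reachable locked allocation $z$, the system is unstable.

The main task is therefore to determine which allocations can be reached through small errors.

### 3.2 Aligned Placements

A placement is *aligned* if the following conditions hold.

- The blocks are divided into $H\ge2$ consecutive *stages*, and every server hosts exactly one stage.
- Every stage has the same total number $n$ of *seats*. Here server $j$ has $\lfloor\widetilde M_j/m_j\rfloor$ seats, each with time $t_j=\tau_j^c+\tau_j^p m_j>0$.

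A job then takes one seat in each stage, and its mean service time is the sum of their times. Under equal memory, GBP-CR produces an aligned placement whenever $m<L$ divides $L$ and its last chain is complete. It deals the sorted servers to stages $1,\dots,H$ cyclically.

#### 3.2.1 The Best and Worst Allocations

Rank the seats of stage $h$ so that their times satisfy $t_{h,1}\le\dots\le t_{h,n}$, and put

$$S_i=\sum_{h=1}^H t_{h,i}.$$

Thus $S_1$ and $S_n$ are the times of the fastest and slowest usable chains. A full allocation partitions the seats among $n$ jobs. Let $\nu^+$ and $\nu^-$ be the largest and smallest rates of a full allocation.

**Lemma 3.2.** For an aligned placement,

$$\nu_{\rm GCA}=\nu^+=\sum_{i=1}^n\frac1{S_i},\qquad \nu^-\ge \frac{n^2}{\sum_i S_i}.$$

If $H=2$, then $\nu^-=\sum_i 1/(t_{1,i}+t_{2,n+1-i})$.

Every full allocation is locked, because a completion frees exactly one seat per stage. Lemma 3.1 thus gives

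$$\lambda^*(\varepsilon)=\min\{\nu(z): z\text{ is full and reachable}\}.\tag{1}$$

*Remark:* Any policy that never leaves a job waiting while a chain is free serves a backlog at rate at least $\nu^-$. So $\nu^-$ is the worst threshold that such a policy could have, even if it chooses chains adversarially.

#### 3.2.2 Stability Threshold

For $\varepsilon>0$, cut the ranks of stage $h$ between $i$ and $i+1$ whenever $t_{h,i+1}\ge(1+\varepsilon)t_{h,i}$. Call the resulting intervals of ranks *clusters*. Let $\Gamma$ be the largest ratio of two times in the same cluster, over all stages.

The guarantee of [1] survives as long as the clusters are narrow.

**Theorem 3.3.** For every aligned placement and every $\varepsilon>0$, we have $\lambda^*(\varepsilon)\ge\nu^+/\Gamma$.

A cluster can be much wider than $1+\varepsilon$, however. Our main result shows that errors do accumulate across it.

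**Theorem 3.4.** Consider an aligned placement and $\varepsilon>0$.

(a) If $H=2$ and at least one stage is a single cluster, then $\lambda^*(\varepsilon)=\nu^-$.

(b) For any $H\ge2$ and $n\ge3$, if $t_{h,i+2}<(1+\varepsilon)t_{h,i}$ for all $h$ and all $i\le n-2$, then

$$\nu^-\le\lambda^*(\varepsilon)\le\nu^-+\frac{H-1}{S_1}.$$

*Example:* Let two stages each have seats with times $20,21,\dots,200$. For $0<\varepsilon\le1/199$, the threshold is $\nu^+\approx1.165$. For $\varepsilon>1/20$, it is $\nu^-=181/220\approx0.823$. Errors just above $5\%$ thus destabilize a system running at $71\%$ of its capacity.

*Remark:* These bounds depend on the jitter law only through $\varepsilon$. Averaging any fixed number of fresh probes therefore leaves them unchanged.

#### 3.2.3 Critical Jitter and Worst-case Loss

In a large random system, the conditions of the last two theorems meet.

**Theorem 3.5.** Fix $\kappa>1$. Let $J$ servers have a fixed common memory size, and let $H=L/m\ge2$ be a fixed integer. Let $t_j=\kappa^{U_j}$, where the $U_j$ are independent and uniform on $[0,1]$. Suppose GBP-CR places all the servers. As $J\to\infty$ through multiples of $H$, the following hold in probability for jitter levels $\varepsilon_J>0$.

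(a) If $\limsup \varepsilon_J J/\ln J<\ln\kappa$, then $\lambda^*(\varepsilon_J)/\nu^+\to1$.

(b) If $\liminf \varepsilon_J J/\ln J>\ln\kappa$, then $\lambda^*(\varepsilon_J)/\nu^-\to1$.

(c) There is a constant $R_H(\kappa)>1$ such that $\nu^+/\nu^-\ge R_H(\kappa)-o(1)$. For even $H$,

$$R_H(\kappa)=\frac{\kappa-1}{\sqrt\kappa\,(4\arctan\sqrt\kappa-\pi)},$$

and for $H=2$ the ratio $\nu^+/\nu^-$ converges to this value.

For instance, $R_2(10)\approx1.49$ and $R_2(100)\approx3.61$. In this model the tolerable error tends to zero as the system grows.

We next allow arbitrary server times.

**Theorem 3.6.** Fix any $\varepsilon>0$ and $\kappa>1$. Over aligned placements with $S_n/S_1\le\kappa$,

$$\sup\frac{\nu_{\rm GCA}}{\lambda^*(\varepsilon)}=\frac{(1+\kappa)^2}{4\kappa}.$$

The supremum is approached by two-stage GBP-CR placements with equal memory.

*Remark:* The same errors are harmless if they are made only once. Suppose GCA is run on a single set of jittered estimates for an aligned placement, and its output is kept. By Lemma 3.2 this output maximizes the estimated rate, which is at least $\nu^+/(1+\varepsilon)$. Its true rate is at least its estimated rate, so the loss is at most $1+\varepsilon$.

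### 3.3 General Placements

When hosted ranges overlap, different chains can need different amounts of cache at the same server. Then even exact ties matter.

**Theorem 3.7.** For every placement, $\lambda^*(0)\ge\nu_{\rm GCA}/C$. This is tight. For every integer $C\ge2$ and every $\delta>0$, there is a placement with four servers and four blocks such that:

- one way of breaking ties in GCA gives $C$ job servers, each of rate $1$;
- every way of breaking ties in GCA gives $\nu_{\rm GCA}\ge\lfloor2C/3\rfloor$;
- $\lambda^*(0)\le1+\delta$.

*Remark:* This does not contradict [1, Theorem 3.5], which allows ties to be resolved as GCA resolved them. It shows that the theorem cannot be strengthened to cover arbitrary tie-breaking.

The results so far do not say how soon a bad allocation is reached. Our last construction shows that this can happen quickly. It also shows that, with jitter, the loss is unbounded even when $C=1$.

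**Theorem 3.8.** Fix $\varepsilon\in(0,1]$, a jitter law, and $\rho,\delta\in(0,1)$. For independent jitter factors $\xi,\xi'$, put

$$p=\Pr\left(\xi>\sqrt{1+\varepsilon}\,\xi'\right)>0,\qquad r=\left\lceil\frac{2\ln(4/\rho)}{\ln(1+\varepsilon)}\right\rceil .$$

There is a placement with $r+3$ servers and $2r+2$ blocks for which the following hold at $\lambda=\rho$.

(a) GCA gives one job server of rate $1$, and JFFS($0$) is an M/M/1 queue with load $\rho$.

(b) JFFS($\varepsilon$) is unstable. With probability at least $1-\delta$, its total service rate is at most $\lambda/2$ at all times after

$$t_0=\frac{30r}{p\rho^2\delta}.$$

For log-uniform jitter, $p=1/8$, so $t_0=O\big(\varepsilon^{-1}\rho^{-2}\delta^{-1}\ln(4/\rho)\big)$.

## 4 Conclusion

The equivalence in [1] between fastest-chain routing and static greedy allocation depends on ranking the chains consistently. We located the jitter at which it fails in a random aligned model. We also found the exact worst-case losses from jitter on aligned placements and from ties on general placements.

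These results give a further reason to compose chains in advance. A dispatcher confined to GCA's chains and capacities serves every backlog at rate $\nu_{\rm GCA}$, whatever errors it makes in choosing among them.

For aligned placements, we have not bounded the time to collapse, and it may be very long. Determining it remains open, as does finding the threshold when the stages have unequal numbers of seats.

## References

[1] T. Sun, T. He and I-H. Hou. Serving chain-structured jobs with large memory footprints with application to large foundation model serving. arXiv:2604.14993, 2026.

[2] A. Borzunov et al. Distributed inference and fine-tuning of large language models over the Internet. *NeurIPS*, 2023.

[3] T. Sun, T. He, B. Ji and P. Parag. Optimizing resource allocation for geographically-distributed inference by large language models. *Performance Evaluation* 170:102527, 2025.

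[4] S. Bhambay and A. Mukhopadhyay. Asymptotic optimality of speed-aware JSQ for heterogeneous service systems. *Performance Evaluation* 157–158:102320, 2022.

[5] S. T. Maguluri, R. Srikant and L. Ying. Stochastic models of load balancing and scheduling in cloud computing clusters. *IEEE INFOCOM*, 2012.

[6] K. Psychas and J. Ghaderi. On non-preemptive VM scheduling in the cloud. arXiv:1807.00851, 2018.

[7] F. Baccelli and S. Foss. On the saturation rule for the stability of queues. *Journal of Applied Probability* 32, 1995.

[8] R. Ao, J. Dong, G. Luo and D. Simchi-Levi. Service-induced congestion in memory-constrained LLM serving. arXiv:2606.15555, 2026.

[9] G. G. Lorentz. An inequality for rearrangements. *American Mathematical Monthly* 60, 1953.

[10] R. M. Wilson. Graph puzzles, homotopy, and the alternating group. *Journal of Combinatorial Theory, Series B* 16, 1974.

[11] L. Devroye. Laws of the iterated logarithm for order statistics of uniform spacings. *Annals of Probability* 9, 1981.

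## Appendix A: Supporting Proofs

For aligned placements, we record which seats each job holds. Among the free seats of a selected server, one is chosen uniformly at random. This does not affect $(z,Q)$. A chain's estimated time is a sum over stages, so the policy makes independent choices in different stages.

### Proof of Lemma 3.1

(a) Only finitely many states have $Q=0$. In every other state the allocation is full, and $N$ has drift $\lambda-\nu(z)$. There are finitely many allocations, so this drift is bounded above by a negative constant. Foster's criterion gives positive recurrence.

(b) Some state $(z,Q)$ with $Q\ge1$ is reachable. From there, the allocation remains $z$ as long as $Q\ge1$. Meanwhile $Q$ increases at rate $\lambda$ and decreases at rate $\nu(z)<\lambda$, so with positive probability it never reaches zero. The irreducible chain is therefore transient. Each set $\{N\le x\}$ is finite, and hence $N(t)\to\infty$ almost surely. ∎

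### Proof of Lemma 3.2

GCA always adds a job on a fastest free seat of each stage, so its $i$-th job has time $S_i$.

Let $T'_1\le\dots\le T'_n$ be the job times in any full allocation. Any $l$ jobs use $l$ distinct seats in each stage. Therefore

$$\sum_{i\le l}T'_i\ge\sum_{i\le l}S_i,$$

with equality at $l=n$. So $(S_i)$ majorizes $(T'_i)$, and convexity of $1/x$ gives $\sum_i1/T'_i\le\sum_i1/S_i$. The Cauchy–Schwarz inequality gives $\sum_i1/T'_i\ge n^2/\sum_iT'_i=n^2/\sum_iS_i$.

For $H=2$, convexity gives, for positive $x\le x'$ and $y\le y'$,

$$\frac1{x+y'}+\frac1{x'+y}\le\frac1{x+y}+\frac1{x'+y'}.$$

Hence one exchange pairs rank $1$ of the first stage with rank $n$ of the second, without increasing the rate. Induction on the remaining seats gives the formula for $\nu^-$. ∎

### Proof of Theorem 3.3

We maintain distinct labels in $\{1,\dots,n\}$ on the running jobs, with the following invariant: *in every stage, the job labelled $i$ holds a seat in the cluster containing rank $i$.* Completions preserve the invariant. It implies that each cluster has as many free seats as unused labels.

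At a dispatch, let $i$ be the smallest unused label. In each stage, the first cluster with a free seat is then the cluster containing $i$. A free seat of time $t$ in that cluster has estimate at most $(1+\varepsilon)t$. Every seat in a later cluster has estimate at least $(1+\varepsilon)t$, and equality of the two estimates has probability zero. So in every stage the new job takes a seat in the cluster containing $i$. Giving it label $i$ preserves the invariant.

In a reachable full allocation, job $i$ therefore has time at most $\Gamma S_i$. The rate is at least $\nu^+/\Gamma$, and (1) completes the proof. ∎

### Proof of Theorem 3.4

The lower bounds follow from (1). For the upper bounds, we construct reachable full allocations with an empty queue.

*Starting allocation.* In each stage, the lowest-ranked free seat is selected with positive probability, since its server may draw the smallest factor. So $n$ arrivals can produce the *sorted* allocation, in which job $i$ holds rank $i$ in every stage.

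*Exchange step.* Suppose that jobs $A$ and $B$ of a full allocation satisfy two conditions:

1. their seat times in stage $h$ differ by a factor less than $1+\varepsilon$;
2. in every other stage, $A$'s seat time is at most $B$'s.

We claim that their stage-$h$ seats can be exchanged, with nothing else changed.

Let both jobs finish, and then let two jobs arrive. The first arrival sees two free seats in each stage. Of two seats with times $t$ and $t'$, the second is selected with positive probability whenever $t'<(1+\varepsilon)t$. If the seats share a server, this is immediate. Otherwise the second server's factor can be near $1$ while the first's is near $1+\varepsilon$.

By independence across stages, the first arrival can take $B$'s seat in stage $h$ and $A$'s seats elsewhere. The second arrival takes the remaining seats. This proves the claim. We call the two new jobs $A$ and $B$, respectively.

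*Part (a).* Say stage 1 is a single cluster. Take the two jobs holding ranks $i$ and $i+1$ there, and let $A$ be one with the smaller stage-2 time. The exchange step applies. Adjacent transpositions generate all permutations, so every full allocation is reachable. By (1), $\lambda^*(\varepsilon)=\nu^-$.

*Part (b).* Let $B$ be the job that holds rank $n$ in every stage, and fix a stage $h$. While $B$ keeps its seats in the other stages, condition 2 holds for every other job $A$. By hypothesis, condition 1 holds for ranks at distance at most two. Thus $B$ can move by one or two ranks in stage $h$, trading places with the job it displaces.

Given $i\le n-2$, move $B$ through the ranks

$$n\to n-1\to\dots\to i+2\to i\to i+1\to i+2\to\dots\to n-1\to n .$$

The three middle moves interchange the jobs at ranks $i$ and $i+1$. The final ascent undoes the initial descent. So the net effect is that one transposition, with $B$ back at rank $n$.

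Repeating this realizes any permutation of ranks $1,\dots,n-1$ in stage $h$. Treating the stages in turn, we reach **every full allocation in which one job holds rank $n$ in all stages**.

Now take an allocation of rate $\nu^-$, and consider the job holding rank $n$ in stage 1. Give it rank $n$ in each other stage by swapping seats with the current holder. Its own rate does not increase. At most $H-1$ other jobs change, and each ends with rate at most $1/S_1$. The resulting allocation is reachable and has rate at most $\nu^-+(H-1)/S_1$. Apply (1). ∎

### Proof of Theorem 3.5

Let $U_{(1)}<\dots<U_{(J)}$ be the order statistics. Stage $h$ receives the servers in positions $h,h+H,h+2H,\dots$. Each server has the same fixed positive number of seats, so $n=\Theta(J)$.

(a) Choose $\beta\in(0,1)$ such that $d=\beta\ln J/J$ satisfies $\kappa^d\ge1+\varepsilon_J$ for all large $J$. Fix an integer $b$, and divide $[0,1]$ into $b$ equal pieces. Inside each piece, choose $\lfloor1/(bd)\rfloor$ disjoint cells of length $d$.

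Let $X$ count the cells of a given piece that contain no $U_j$. Then

$$\mathbb E X=\lfloor1/(bd)\rfloor(1-d)^J=J^{1-\beta+o(1)}\to\infty .$$

Since $(1-2d)^J\le(1-d)^{2J}$, the events that two distinct cells are empty are negatively correlated. Hence $\operatorname{Var}X\le\mathbb EX$. By Chebyshev's inequality, with probability tending to one every piece contains an empty cell.

No cluster has seats on both sides of an empty cell, because $\kappa^d\ge1+\varepsilon_J$. The exponents in a cluster therefore span at most $2/b$, which gives $\Gamma\le\kappa^{2/b}$. Apply Theorem 3.3, use $\lambda^*\le\nu^+$, and let $b\to\infty$.

(b) Choose $\beta>1$ such that $d=\beta\ln J/J$ satisfies $\kappa^d\le1+\varepsilon_J$ for all large $J$. The difference $U_{(l+2H)}-U_{(l)}$ has the same law as $U_{(2H)}$. Therefore

$$\Pr\left(U_{(l+2H)}-U_{(l)}\ge d\right)=\Pr\left(\operatorname{Bin}(J,d)<2H\right)=J^{-\beta+o(1)} .$$

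By a union bound, all these differences are below $d$ with probability tending to one.

Seats of ranks $i$ and $i+2$ in one stage belong to servers at most $2H$ positions apart. So Theorem 3.4(b) applies. Its additive term is below $1$ because $S_1\ge H$, whereas $\nu^-\ge n/(H\kappa)\to\infty$.

(c) By the Glivenko–Cantelli theorem, $\max_{h,i}|t_{h,i}-\kappa^{i/n}|\to0$ in probability. Thus

$$\frac{H\nu^+}{n}\to I_1:=\int_0^1\kappa^{-u}\,du=\frac{1-1/\kappa}{\ln\kappa}.$$

Put $\alpha=\lfloor H/2\rfloor/H$. Let $z$ be obtained from the sorted allocation by reversing the ranks in $\lfloor H/2\rfloor$ stages. Then

$$\frac{H\nu(z)}{n}\to I_2:=\int_0^1\frac{du}{\alpha\kappa^{1-u}+(1-\alpha)\kappa^u}.$$

Strict convexity of $1/x$ gives $I_2<I_1$. Since $\nu^-\le\nu(z)$, we may take $R_H(\kappa)=I_1/I_2$. For $H=2$, Lemma 3.2 gives $\nu^-=\nu(z)$, so the ratio converges.

For even $H$, we have $\alpha=1/2$. Substituting $x=\kappa^{u-1/2}$ yields

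$$I_2=\frac{2}{\sqrt\kappa\ln\kappa}\int_{1/\sqrt\kappa}^{\sqrt\kappa}\frac{dx}{1+x^2}=\frac{4\arctan\sqrt\kappa-\pi}{\sqrt\kappa\ln\kappa},$$

which gives the stated formula. ∎

### Proof of Theorem 3.6

*Upper bound.* Rescale time so that every $S_i$ lies in $[1,\kappa]$. Then $S_i+\kappa/S_i\le1+\kappa$. Summing and applying the arithmetic–geometric mean inequality gives

$$2\sqrt{\kappa\Big(\sum_iS_i\Big)\Big(\sum_i1/S_i\Big)}\le n(1+\kappa).$$

By Lemma 3.2 and (1),

$$\frac{\nu_{\rm GCA}}{\lambda^*(\varepsilon)}\le\frac{\nu^+}{\nu^-}\le\frac{(\sum_iS_i)(\sum_i1/S_i)}{n^2}\le\frac{(1+\kappa)^2}{4\kappa}.$$

*Lower bound.* Choose a fixed finite increasing sequence from $1$ to $\kappa$ whose consecutive ratios are below $1+\varepsilon$. Add $q$ copies of $1$ and $q$ copies of $\kappa$ to this list. For each entry, create two servers with that time. Take $L=2$, and give every server room for exactly one block and one cache slot.

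When GBP-CR places all these servers, both stages receive the same list of times. Each stage is a single cluster, and $S_n/S_1=\kappa$. By Lemma 3.2 and Theorem 3.4(a),

$$\nu_{\rm GCA}=\frac q2+\frac q{2\kappa}+O(1),\qquad \lambda^*(\varepsilon)=\frac{2q}{1+\kappa}+O(1).$$

As $q\to\infty$, their ratio tends to $(1+\kappa)^2/(4\kappa)$. ∎

### A construction for Theorems 3.7 and 3.8

Take an integer $W$ and pairs $(w_i,T_i)$, with distinct integers $1\le w_i\le W$ and times $T_i>0$. Set $L=1+\max_iw_i$, and create the following servers.

- A *tail* server hosts blocks $2,\dots,L$. It has $W$ slots and $\tau^c=\tau^p=0$.
- For each $i$, a *head* server hosts blocks $1,\dots,L-w_i$. It has $WL$ slots, $\tau^c=T_i$ and $\tau^p=0$.

Every chain starts at a head and ends at the tail. At most $W$ jobs run at once, so the head capacities never bind.

A chain through several heads uses as many tail slots as the chain through its last head alone, and has a strictly larger estimated time. It is therefore never selected, by either GCA or JFFS($\varepsilon$).

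The system thus consists of a pool of $W$ slots, in which chain $i$ occupies $w_i$ slots and has mean time $T_i$. We call $w_i$ its *width*.

### Proof of Theorem 3.7

*General bound.* Let $\mu$ be the largest rate of a chain that is free in the empty system. Under JFFS($0$), some chain of rate $\mu$ is always either in use or free. A completion preserves this, since it frees the chain that was used. A dispatch also preserves it: if no such chain is in use, then one is free, and the policy selects a chain of rate $\mu$.

Every reachable full allocation therefore has rate at least $\mu$. Lemma 3.1(a) gives $\lambda^*(0)\ge\mu\ge\nu_{\rm GCA}/C$.

*Tightness.* Use the construction with $W=2C$ and the pairs

$$(3,1),\qquad(2,1),\qquad(1,D),\qquad\text{where }D>\max\{1,2C/\delta\}.$$

It has four servers and four blocks. Call jobs of width 1 *slow*. If GCA first selects width 2, it produces $C$ job servers of rate $1$. If it first selects width 3, it produces at least $\lfloor2C/3\rfloor$ of them.

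Under JFFS($0$), the first $C$ arrivals may all select width 2. Now suppose the pool is full, the queue is empty, and at least two jobs have width 2. The following sequence has positive probability.

1. Two width-2 jobs finish, freeing four slots.
2. An arrival selects width 3, and the next arrival takes the remaining slot.
3. The width-3 job finishes.
4. An arrival selects width 2, and the next arrival takes the remaining slot.

The net effect is to replace one width-2 job by two slow jobs. After $C-1$ repetitions, there are one width-2 job and $2C-2$ slow jobs.

This allocation is locked, since two free slots go to a width-2 job and a single free slot goes to a slow job. Its rate is $1+(2C-2)/D<1+\delta$. Apply Lemma 3.1(b). ∎

### Proof of Theorem 3.8

Put $\theta=\sqrt{1+\varepsilon}$, so that $4/\rho\le\theta^r\le6/\rho$. Use the construction with $W=2r+1$ and the following chains:

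- *fast* chains $i=0,\dots,r$, of width $W-i$ and time $\theta^i$;
- one *slow* chain, of width $1$ and time $D=38r^2/(p\rho^2\delta)$.

There are $r+3$ servers and $2r+2$ blocks. The choice of $D$ ensures

$$D>(1+\varepsilon)\theta^r,\qquad r/D\le\rho/4 .\tag{2}$$

Each fast chain occupies more than half of the pool, so at most one fast job runs at a time.

With exact times, an empty pool is always given to chain $0$, which fills it. This proves (a). We prove (b) in four steps.

*Step 1: dynamics.* Let $s$ be the number of slow jobs. Suppose $s\le r$ and a job is dispatched while no fast job is running. The free fast chains are $s,\dots,r$.

By (2), the slow chain is not selected. Chains $s+2,\dots,r$ are almost surely not selected, since $\theta^2=1+\varepsilon$. If $s<r$, chain $s+1$ is selected with probability $p$. In all other cases chain $s$ is selected.

Chain $s$ fills the pool, whereas chain $s+1$ leaves one slot free. In the latter case, if another job is waiting or arrives before the fast job ends, it takes that slot and $s$ increases by one.

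Call the completion of a slow job a *reset* if the queue is empty at that moment. Before the first reset, a nonempty queue implies a full pool. Any other slow completion therefore frees a single slot, which is immediately refilled by a slow job. So until the first reset, $s$ is nondecreasing and at most $r$.

In particular, the allocation with $r$ slow jobs and one job on chain $r$ is reachable. It is locked, and its rate is $\theta^{-r}+r/D\le\rho/2$. Lemma 3.1(b) proves instability.

*Step 2: time to reach $s=r$.* Let $\sigma$ be the first time that $s=r$ or a reset occurs. A *round* runs from one fast dispatch to the next, and is cut off at $\sigma$. Given the past, its mean duration is at most $\theta^r+1/\rho\le7/\rho$.

Call a round *successful* if it contains an increase of $s$ or a reset. A fast job finishes at rate at most $1$. By Step 1, each round that begins before $\sigma$ thus succeeds with conditional probability at least

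$$p\cdot\frac{\rho}{1+\rho}\ge\frac{p\rho}{2}.$$

There are at most $r$ successful rounds, so the expected number of rounds is at most $2r/(p\rho)$. Including the wait for the first arrival,

$$\mathbb E\sigma\le\frac1\rho+\frac{14r}{p\rho^2}\le\frac{15r}{p\rho^2}.\tag{3}$$

*Step 3: time spent with an empty queue afterwards.* Suppose $s$ reaches $r$ before a reset. From then until the first reset, let $Y=N-r$ count the fast job and the waiting jobs. Initially $Y\ge1$, and the queue is empty exactly when $Y\le1$.

The process $Y$ increases at rate $\rho$. It decreases at rate $\theta^{-r}\le\rho/4$ when $Y=1$, and at rate $\theta^{-r}+r/D\le\rho/2$ when $Y\ge2$.

Let $g=2^{-Y}$ before the first reset, and $g=0$ afterwards. The drift of $g$ is at most $-\rho/2$ when $Y=0$, at most $-\rho/8$ when $Y=1$, and at most $0$ when $Y\ge2$. Since $g$ is bounded, nonnegative and initially at most $1/2$, Dynkin's formula bounds the expected time spent with $Y\le1$ before a reset by $4/\rho$.

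*Step 4: a reset is unlikely.* By (3) and Step 3, the expected total time with an empty queue before the first reset is at most $19r/(p\rho^2)$. Resets occur only during this time, and at rate at most $r/D$. Hence

$$\Pr(\text{a reset ever occurs})\le\frac rD\cdot\frac{19r}{p\rho^2}=\frac\delta2 .$$

Markov's inequality and (3) give $\Pr(\sigma>t_0)\le\delta/2$. So with probability at least $1-\delta$, there is never a reset and $s=r$ at all times after $t_0$. On this event, the total service rate after $t_0$ is at most $\theta^{-r}+r/D\le\lambda/2$. ∎
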